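# The minimax error exponent of normal discriminant analysis with contaminated training samples

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Discriminant analysis; Error exponent; Gross-error model; Minimax robustness; Projection pursuit.

*AMS subject classifications:* Primary 62H30; secondary 62F35, 62C20.

## ABSTRACT

Two $p$-variate normal populations, $p\ge2$, with unknown means and an unknown common covariance matrix, are to be discriminated using training samples that contain a fraction $\varepsilon<1/2$ of gross errors. Let the Mahalanobis distance $\Delta$ between the populations grow, with samples large compared with $p+\Delta^2$. The minimax probability of misclassifying a clean observation is shown to be $\exp\{-(c^2+o(1))\Delta^2/8\}$, uniformly in $p$, where $c=\cos\{\pi\varepsilon/(2-2\varepsilon)\}$. A nonlinear rule that does not use $\varepsilon$ attains this exponent, up to any fixed tolerance and with high probability, from $O(p)$ observations. A second rule does so in polynomial time from polynomially many observations. For total variation neighbourhoods and unlimited training data, the exponent in fixed dimension is $\cos^2(\pi\varepsilon)$. In that model no linear rule attains it when $p\ge3$, and the convergence is not uniform in $p$.

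## RÉSUMÉ

On discrimine deux populations normales de dimension $p\ge2$, de même matrice de covariance inconnue, à partir d'échantillons contenant une fraction $\varepsilon<1/2$ d'erreurs grossières. Lorsque la distance de Mahalanobis $\Delta$ croît et que les effectifs sont grands devant $p+\Delta^2$, l'erreur de classement minimax vaut $\exp\{-(c^2+o(1))\Delta^2/8\}$, uniformément en $p$, où $c=\cos\{\pi\varepsilon/(2-2\varepsilon)\}$. À tolérance fixée, cet exposant est atteint avec grande probabilité à partir de $O(p)$ observations, ou en temps polynomial à partir d'un nombre polynomial d'observations. Les voisinages en variation totale sont aussi étudiés.

## 1. INTRODUCTION

Let two populations $\wp_1,\wp_2$ have distributions $H_j=N(\mu_j,\Sigma)$ on $\mathbb R^p$. Write $\|x\|_\Sigma=(x^t\Sigma^{-1}x)^{1/2}$ and $\Delta=\|\mu_1-\mu_2\|_\Sigma$. A discriminant rule is a Borel set $U$, whose points are assigned to $\wp_1$. Its total probability of misclassification is
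$$\mathrm{TPM}(U)=\tfrac12\{H_1(U^c)+H_2(U)\}.$$
Other fixed positive priors change this by a bounded factor, which does not affect the exponents studied here. With known parameters, Fisher's rule gives the minimum $\Phi(-\Delta/2)=\exp\{-(1+o(1))\Delta^2/8\}$.

We suppose instead that $n$ independent observations are drawn from each of
$$G_j=(1-\varepsilon)H_j+\varepsilon Q_j,\qquad j=1,2,\tag{1}$$
with $Q_1,Q_2$ arbitrary, as in Huber (1964). A *procedure* turns these samples, possibly at random, into a rule. Let $R(\varepsilon,\Delta,p,n)$ be the infimum, over all procedures, of the worst expected TPM over all $Q_1,Q_2$ and all parameters with distance $\Delta$.

Croux & Dehon (2001) asked how much such outliers can raise the TPM, and which procedure keeps the rise smallest. They answered for infinitesimal $\varepsilon$, among Fisher rules built on S-estimators. Their influence function involves only the location estimator, and they remarked that the scatter estimator should matter at higher contamination. Croux, Filzmoser & Joossens (2008) carried the infinitesimal analysis to second order. High-breakdown rules were developed by He & Fung (2000) and Hubert & Van Driessen (2004), among others.

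For fixed $\varepsilon$, the available optimality theory concerns parameter estimates. Adrover (1998) found the minimax-bias M-estimator of scatter. Chen, Gao & Ren (2018) obtained optimal rates, up to constants, for depth estimators. Adrover & Ruiz (2025) computed the maximum bias of the deepest scatter matrix with known location, which breaks down at $1/3$. Minimum distance estimators come within a factor two of a two-point lower bound (Donoho & Liu 1988; He & Simpson 1993). In classification, however, these constants enter the exponent of the error. We know of no earlier determination of that exponent at any fixed $\varepsilon\in(0,1/2)$.

Put
$$L=\frac1{1-\varepsilon},\qquad \omega(L)=\frac\pi2(L-1),\qquad c(\varepsilon)=\cos\omega(L).$$
Our main result is that, for $0<\varepsilon<1/2$,
$$-\frac8{\Delta^2}\log R(\varepsilon,\Delta,p,n)\longrightarrow c^2(\varepsilon)=\cos^2\frac{\pi\varepsilon}{2(1-\varepsilon)}\tag{2}$$
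whenever $\Delta\to\infty$ and $n/(p+\Delta^2)\to\infty$, with $p\ge2$ varying arbitrarily. On the exponential scale, contamination therefore shrinks the distance between the populations by exactly the factor $c(\varepsilon)$. This loss comes entirely from the unknown scatter, the reverse of what the influence function shows.

Section 2 gives the lower bound. Section 3 constructs a rule that matches it in fixed dimension. Section 4 removes the dependence on the dimension and gives a polynomial-time version. Section 5 treats total variation neighbourhoods, where linear rules are strictly suboptimal and the dimension does matter. Section 6 concludes, and proofs are deferred to the Appendix.

## 2. A LOWER BOUND FOR THE CLASSIFICATION ERROR

The lower bound uses two models that give the same contaminated distributions, as in He & Simpson (1993). They have equal means and opposite correlations $\pm\sin\omega$, where $\omega=\omega(L)$. The corresponding slopes $\pm\tan\omega$ are familiar from minimax-bias regression with one carrier (Martin, Yohai & Zamar 1989).

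**Theorem 1.** *Let $p\ge2$ and $0<\varepsilon<1/2$. For all $n$ and $\Delta>0$,*
$$R(\varepsilon,\Delta,p,n)\ \ge\ r:=\Phi\Big(-\frac\Delta2\cos\omega\Big)-\Phi\Big(-\frac\Delta2\cot\omega\Big).$$
*Moreover, every procedure has $\mathrm{TPM}\ge r$ with probability at least $1/2$ under some model (1) with distance $\Delta$. This holds even if $\varepsilon,\Delta,\mu_1,\mu_2$ are known.*

## 3. A DISCRIMINANT RULE BASED ON ELLIPSOIDS

Our rule uses all covariance matrices compatible with the data, so we first compare two of them. Let $\kappa$ be the ratio of the extreme eigenvalues of $\Sigma^{-1}\Sigma'$, and define $\vartheta=\vartheta(\Sigma,\Sigma')\in[0,\pi/2)$ by
$$\sin\vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For a subspace $V$, let $\mathcal Q(V)$ consist of the sets $\{x:q(u_1^tx,u_2^tx)>0\}$, where $u_1,u_2\in V$ and $q$ is a polynomial of degree at most two.

**Lemma 1.** *For $H=N(\mu,\Sigma)$, $H'=N(\mu',\Sigma')$ and $a,a'>0$, there are disjoint $A,A'\in\mathcal Q(\mathbb R^p)$ with*
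$$aH(A)+a'H'(A')\ge(a+a')\Big(\frac12+\frac\vartheta\pi\Big).$$

**Lemma 2.** *Let $\alpha,\alpha'\in[0,\pi/2)$ satisfy $\alpha+\alpha'\ge2\vartheta(\Sigma,\Sigma')$, and let $\delta=m_1-m_2$. Then the ellipsoids*
$$\{x:\|x-m_1\|_\Sigma<\tfrac12\|\delta\|_\Sigma\cos\alpha\}\quad\text{and}\quad\{x:\|x-m_2\|_{\Sigma'}<\tfrac12\|\delta\|_{\Sigma'}\cos\alpha'\}$$
*are disjoint.*

Separating two ellipsoids is a device of Anderson & Bahadur (1962). Lemma 2 rests on the Kantorovich inequality, which Bickel & Levina (2004) applied to Fisher's rule with a wrong covariance matrix.

The rule has four ingredients: a subspace $V$ of projection directions, a finite measure $P$ representing the first training sample, rough centres $m_1,m_2$, and a tolerance $\zeta\in(0,1)$. Put $\delta=m_1-m_2$. The statistical distance after projection is
$$\|x\|_{\Sigma,V}=\sup\{u^tx:u\in V,\ u^t\Sigma u\le1\}.$$
For $H=N(\mu,\Sigma)$ and $1\le\ell<2$, say that $(H,\ell)$ *fits* if
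$$H(A)\le\ell P(A)+\zeta\quad\text{for all }A\in\mathcal Q(V).\tag{3}$$
To each fitting pair with $\omega(\ell)+\pi\zeta<\pi/2$ attach the sets
$$E_j=\big\{x:\|x-m_j\|_{\Sigma,V}<\tfrac12\|\delta\|_{\Sigma,V}\cos\{\omega(\ell)+\pi\zeta\}\big\},\qquad j=1,2.\tag{4}$$
Let $U_j$ be the union of all the sets $E_j$. The rule is $U_1$.

Call $(V,P)$ *$\zeta$-adequate* for $(H,L)$ if there is an $\ell\in[1,L]$ such that $(H,\ell)$ fits and
$$\|\delta\|_\Sigma\cos\omega(L)\le\|\delta\|_{\Sigma,V}\{\cos\omega(\ell)+\zeta\}.\tag{5}$$
Thus a projection may lose some separation, provided that the projected data look sufficiently less contaminated.

**Proposition 1.** *If $P$ has mass at most one, then $U_1\cap U_2=\emptyset$. Suppose also that $(V,P)$ is $\zeta$-adequate for $(H_1,L)$, that $\dim V\le k$, and that $\|m_j-\mu_j\|_\Sigma\le B$ for $j=1,2$. Then*
$$\mathrm{TPM}(U_1)\le\exp\Big\{\frac{(2B+\sqrt k)^2}{2\zeta}\Big\}\exp\Big[-\{c^2(\varepsilon)-11\zeta\}\frac{\Delta^2}8\Big].$$

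## 4. MOST ROBUST RULES IN EVERY DIMENSION

The pair $(\mathbb R^p,G_1)$ is always adequate, but the resulting bound is useful only when $\Delta^2\gg p$. We need a subspace of bounded dimension.

No such subspace contains all plausible discriminant directions. For example, $G_1=N(0,I)$ is compatible with $\Sigma=I-(1-L^{-2})uu^t$ for every unit vector $u$. Outliers can therefore hide part of the separation in a direction where the data look like independent noise. The next result shows that doing so uses up enough contamination to compensate for the loss.

**Proposition 2.** *Let $(Y,W)\in\mathbb R^d\times\mathbb R$ have a nondegenerate normal law $H$. Suppose that $H\le L\,\nu\otimes N(0,1)$, where $1\le L<2$ and $\nu$ has mass at most one. Write $W\mid Y\sim N(a(Y),s^2)$, and put $v=\operatorname{var}a(Y)$ and $\ell=Ls$. Then $1\le\ell\le L$, the law of $Y$ is at most $\ell\nu$, and*
$$(1+v/s^2)\cos^2\omega(L)\le\cos^2\omega(\ell).$$

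The factor $1+v/s^2$ bounds the loss in squared separation caused by dropping $W$, when the populations have the same mean in that coordinate.

This suggests a form of projection pursuit. Fix $\gamma\in(0,1)$, put $\zeta=\gamma/11$, and define $\bar L\in(1,2)$ by $\cos^2\omega(\bar L)=\gamma$. Let $N$ be a large integer depending only on $\gamma$. Let $\mathcal A_N$ consist of the Boolean combinations of at most $N+1$ quadratic inequalities in $N+1$ linear functions of $x$. With $G_{jn}$ denoting the empirical distributions, call $(\mu_1',\mu_2',\Sigma',L')$ a *candidate* if $1\le L'\le\bar L$ and
$$N(\mu_j',\Sigma')(A)\le L'\{G_{jn}(A)+N^{-2}\}\quad\text{for all }A\in\mathcal A_N,\ j=1,2.\tag{6}$$
If there is no candidate, return any rule. Otherwise proceed as follows.

1. Pick a candidate, with means $m_1,m_2$. Choose affine coordinates in which its first population is standard normal. Set $V=\mathbb R\delta$ and $P=G_{1n}$.
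2. While there is a candidate such that $(V,P)$ is not $\zeta$-adequate for $(N(\mu_1',\Sigma'),L')$, add $\Sigma'^{-1}\delta$ to $V$.
3. Return $U_1$.

Step 2 stops after fewer than $N$ additions, whatever the dimension and the data. The proof combines Proposition 2 with an entropy increment argument of the kind used for regularity lemmas (Tao 2006).

**Theorem 2.** *For each $\gamma\in(0,1)$ there are $N$ and $C$, depending only on $\gamma$, with the following property. For every $p$, every $\varepsilon<1/2$, every model (1) and every $n\ge Cp$, the procedure above satisfies*
$$\mathrm{TPM}\le C\exp\Big[-\{c^2(\varepsilon)-\gamma\}\frac{\Delta^2}8\Big]\tag{7}$$
*with probability at least $1-e^{-n/C}$.*

The expected TPM exceeds the bound (7) by at most $e^{-n/C}$. Since $\cot\omega>\cos\omega$, Theorems 1 and 2 together prove (2). The procedure uses neither $\varepsilon$ nor $\Delta$.

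For comparison, consider Fisher's rule based on an arbitrary parameter compatible with $G_1,G_2$ at level $\varepsilon$. This is the setting of the usual minimum distance argument. Lemma 1 gives $\vartheta\le\omega$ between its covariance matrix and the true one. The Kantorovich inequality then guarantees the exponent $\{c^2/(2-c^2)\}^2$. For small $\varepsilon$, this loses four times as much as necessary.

*Table 1: Error exponents as fractions of the exponent without contamination.*

| $\varepsilon$ | 0.10 | 0.20 | 0.25 | 1/3 | 0.40 | 0.45 |
|---|---|---|---|---|---|---|
| Minimax value | 0.970 | 0.854 | 0.750 | 0.500 | 0.250 | 0.079 |
| Plug-in guarantee | 0.886 | 0.554 | 0.360 | 0.111 | 0.020 | 0.002 |

The search in Step 2 is not an efficient algorithm. With more observations, an adequate pair $(V,P)$ can be computed directly.

**Theorem 3.** *For each $\gamma\in(0,1)$ there are a constant $C$ and a randomized polynomial-time algorithm, both depending only on $\gamma$, with the following property. For every $p\ge2$, every $\varepsilon<1/2$, every model (1) and every $n\ge Cp^C$, the rule returned satisfies (7) with probability at least $0.9$. The rule is a union of at most $C$ ellipsoids in a projection of dimension at most $C$.*

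The algorithm starts from the rough fit of Ivkov & Kothari (2022), whose running time is polynomial in the bit sizes of the data and of $\Sigma$. As usual, semidefinite programs and eigendecompositions of polynomial size count as polynomial-time operations.

Several of its ingredients are borrowed. Downweighting by polynomial moments follows Diakonikolas, Kane & Stewart (2018) and Goel et al. (2024). Extracting a subspace from the gradient of a Hermite expansion follows Diakonikolas et al. (2021). Diakonikolas et al. (2018) treated a low-dimensional subspace separately when estimating a contaminated normal distribution. Proposition 2 is what allows these tools to reach the exact exponent.

## 5. TOTAL VARIATION NEIGHBOURHOODS

Suppose now that good observations may also be removed, so that we know only $d_{TV}(G_j,H_j)\le\varepsilon$. In this section the $G_j$ are known exactly. Let $R^{TV}(\Delta,p)$ be the minimax expected TPM, and let $R^{TV}_{\rm lin}(\Delta,p)$ be the same quantity when the rule must be a half-space.

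**Theorem 4.** *Let $0<\varepsilon<1/2$ and $\Delta\to\infty$.*

*(a) For fixed $p\ge2$, $\ -8\Delta^{-2}\log R^{TV}(\Delta,p)\to\cos^2(\pi\varepsilon)$.*

*(b) For fixed $p\ge3$, $\ \limsup\{-8\Delta^{-2}\log R^{TV}_{\rm lin}(\Delta,p)\}<\cos^2(\pi\varepsilon)$.*

*(c) $\ \limsup\{-8\Delta^{-2}\log\sup_pR^{TV}(\Delta,p)\}<\cos^2(\pi\varepsilon)$.*

By (b), every way of inserting robust estimates into Fisher's rule is exponentially suboptimal in this model, although every possible Bayes rule is linear. Blanc (2026) found a related need for improper rules in learning with malicious noise, where the optimal error is of order $\varepsilon$. By (c), the uniformity in (2) depends on the fact that gross errors only add mass.

## 6. CONCLUSION

For well-separated normal populations with a common covariance matrix, the price of gross errors in the training sample is the factor $c^2(\varepsilon)$ in the error exponent. With enough training data, there is no further price for high dimension, unknown $\varepsilon$ or polynomial computing time. The upper bounds extend to a fixed number of populations, with $\Delta$ the smallest pairwise distance: assign $x$ to a population that wins all its pairwise comparisons, and use a union bound.

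Two limitations remain. First, the constants $C$ come partly from compactness arguments, so the results give no numerical guarantee at moderate $\Delta$. Second, we have not decided whether a linear rule can attain (2) under model (1).

## APPENDIX

The *overlap* of two distributions with densities $h,h'$ is $\int\min(h,h')=1-d_{TV}$. It is a lower bound for the sum of the two errors of any rule that discriminates between them. We write $|\cdot|$ for the Euclidean norm and $\phi$ for the standard normal density.

*Proof of Theorem 1.* For $b\in\mathbb R^p$ with first coordinate zero, put
$$f_b(x)=\phi(x_1-b^tx)\phi(x_2)\cdots\phi(x_p).$$
Let $M_b$ be the model whose populations have densities $f_b(x-\Delta e_1/2)$ and $f_b(x+\Delta e_1/2)$. Its Mahalanobis distance is $\Delta$. Conditioning on $x_2,\dots,x_p$ gives, with $Z,Z'$ independent standard normal,
$$d_{TV}(f_b,f_{b'})=\Pr(|Z'|<|b-b'||Z|/2)=\frac2\pi\arctan\frac{|b-b'|}2.\tag{8}$$

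Take $b=e_2\tan\omega$. Then $d_{TV}(f_b,f_{-b})=L-1$, so $\max(f_b,f_{-b})/L$ is a probability density. Its two translates satisfy (1) for both $M_b$ and $M_{-b}$.

Put $t=\Delta/2+x_2\tan\omega$. Given $x_2,\dots,x_p$, the first coordinate is $N(t,1)$ in the first population of $M_b$, and $N(-t,1)$ in the second population of $M_{-b}$. The overlap of these populations is
$$2E\Phi(-|t|)\ge2E\Phi(-t)-2\Pr(t<0)=2r.$$
The other two populations have the same overlap. Hence the TPMs of any rule under $M_b$ and $M_{-b}$ add up to at least $2r$. The training samples have the same law under both models, and both assertions follow. ∎

*Proof of Lemma 1.* If $\kappa=1$, give the whole space to the larger of $a,a'$. Otherwise project on two generalized eigenvectors belonging to the extreme eigenvalues, which preserves $\kappa$. Let $h,h'$ be the resulting bivariate densities, and take $A=\{ah>a'h'\}$ and $A'=\{ah<a'h'\}$. Then
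$$aH(A)+a'H'(A')=\int\max(ah,a'h')=a+a'-\int_0^\infty\operatorname{area}(\{ah>t\}\cap\{a'h'>t\})\,dt.$$
Translates of two ellipses have the largest intersection when they are concentric (Anderson 1955). It therefore suffices to bound $\int\max(ah,a'h')$ when both means are zero.

By simultaneous diagonalization, we can choose coordinates in which the two correlations are $\sin\vartheta$ and $-\sin\vartheta$. Sheppard's formula then gives $H(x_1x_2>0)=H'(x_1x_2<0)=1/2+\vartheta/\pi$, which yields the bound. ∎

*Proof of Lemma 2.* Assume $\delta\ne0$, since otherwise both sets are empty. The function $F(\alpha)=\operatorname{artanh}(\sin\alpha)$ is increasing and convex, with $\cos\alpha=1/\cosh F(\alpha)$ and $F(\vartheta)=\frac14\log\kappa$. Thus $s=F(\alpha)$ and $s'=F(\alpha')$ satisfy $\kappa\le e^{2(s+s')}$.

Choose coordinates with $\Sigma=I$. Put $M=(\Sigma')^{s/(s+s')}$, or $M=I$ if $s+s'=0$. The condition numbers of $M^{-1}$ and $\Sigma'M^{-1}$ are at most $e^{2s}$ and $e^{2s'}$.

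The Kantorovich inequality states that $z^tKz\ge|z||Kz|/\cosh s$ for positive definite $K$ with condition number at most $e^{2s}$. Apply it to $(M^{-1},\delta)$ and to $(\Sigma'M^{-1},\Sigma'^{-1/2}\delta)$. For $u=M^{-1}\delta$ this gives
$$u^t\delta\ge\|\delta\|_\Sigma(u^t\Sigma u)^{1/2}\cos\alpha,\qquad u^t\delta\ge\|\delta\|_{\Sigma'}(u^t\Sigma'u)^{1/2}\cos\alpha'.$$
A common point $x$ would satisfy $u^t(m_1-x)<u^t\delta/2$ and $u^t(x-m_2)<u^t\delta/2$. Adding these gives a contradiction. ∎

*Proof of Proposition 1.* Let $(H,\ell)$ and $(H',\ell')$ fit, and let $\vartheta$ refer to their projections on $V$. Lemma 1 with $a=1/\ell$ and $a'=1/\ell'$, together with (3), gives
$$\frac12+\frac\vartheta\pi\le\frac1{1/\ell+1/\ell'}+\zeta\le\frac{\ell+\ell'}4+\zeta .$$
Hence $2\vartheta\le\{\omega(\ell)+\pi\zeta\}+\{\omega(\ell')+\pi\zeta\}$. Lemma 2, applied to the projections, shows that $U_1\cap U_2=\emptyset$.

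The error bound is trivial if $c=c(\varepsilon)\le5\zeta$. Otherwise take $\ell$ from the definition of adequacy. As $\cos\omega(\ell)\ge c>\pi\zeta$, we have $\omega(\ell)+\pi\zeta<\pi/2$. By (5), the radius in (4) for $(H_1,\ell)$ is at least
$$\tfrac12\{\cos\omega(\ell)-\pi\zeta\}\|\delta\|_{\Sigma,V}\ge\tfrac12(c-5\zeta)\|\delta\|_\Sigma\ge t-B,\qquad t=(c-5\zeta)\Delta/2.$$
An observation $X\sim H_j$ is correctly classified if it lies in this $E_j$. Its error probability is therefore at most
$$\Pr(\chi_k\ge t-2B)\le\exp\{-(t-K)_+^2/2\},\qquad K=2B+\sqrt k,$$
by Gaussian concentration. Finally, $(t-K)_+^2\ge(1-\zeta)t^2-K^2/\zeta$ and $(1-\zeta)(c-5\zeta)^2\ge c^2-11\zeta$. ∎

*Proof of Proposition 2.* Let $h$ be the density of $Y$, and $g$ that of the absolutely continuous part of $\nu$. By continuity in $w$, for almost every $y$,
$$h(y)\sup_w\frac{\phi\{(w-a(y))/s\}}{s\,\phi(w)}\le Lg(y).$$
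Finiteness of the supremum forces either $s<1$, or $s=1$ and $a\equiv0$. In the second case all claims are immediate. In the first case the inequality reads
$$h(y)\exp\Big\{\frac{a(y)^2}{2(1-s^2)}\Big\}\le\ell g(y).$$
Thus $h\le\ell g$ and $\ell\ge1$. Since $a(Y)$ is normal with variance $v$, integration shows that $v<1-s^2$ and $\{1-v/(1-s^2)\}^{-1/2}\le\ell$.

Put $\eta=L-1$ and $\xi=\ell-1$. Using $(L+\ell)\xi\le(\eta+\xi)\ell$ and $\ell+1\le2\ell^3$, we get
$$\frac v{s^2}\le\Big(\frac{L^2}{\ell^2}-1\Big)\Big(1-\frac1{\ell^2}\Big)=\frac{(\eta-\xi)(L+\ell)\xi(\ell+1)}{\ell^4}\le2(\eta^2-\xi^2).$$
On the other hand,
$$\log\frac{\cos^2\omega(\ell)}{\cos^2\omega(L)}=\int_\xi^\eta\pi\tan\frac{\pi z}2\,dz\ge\frac{\pi^2}4(\eta^2-\xi^2).$$
The result follows because $\pi^2>8$. ∎

Theorems 2 and 3 need two more lemmas, the first of which is standard. Say that a normal law $H$ is *$B$-close* to a normal law $H_0$ if, in coordinates where $H_0=N(0,I)$, the parameters of $H$ satisfy $|\mu|\le B$, $\|\Sigma-I\|_F\le B$ and $\|\Sigma^{-1}\|_{\rm op}\le B$. Since $\|MAM^t\|_F\le\|M\|_{\rm op}^2\|A\|_F$, this relation is symmetric and transitive up to a dimension-free change of $B$.

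**Lemma 3.** *If $H$ and $H_0$ have overlap at least $b>0$, then $H$ is $B$-close to $H_0$, with $B$ depending only on $b$. If $H$ is $B$-close to $H_0$, then $E_H\log^2(dH/dH_0)\le B'$, with $B'$ depending only on $B$.*

*Proof.* Take $H_0=N(0,I)$ and $\Sigma=\operatorname{diag}(\lambda_i)$, and let $t_i$ be the coordinates of $\mu$. The Hellinger affinity is at least the overlap, so
$$\sum_i\Big\{\frac12\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}+\frac{t_i^2}{4(1+\lambda_i)}\Big\}\le\log\frac1b.$$
This confines the $\lambda_i$ to a compact subinterval of $(0,\infty)$. There the first summand is at least a constant times $(\lambda_i-1)^2$, which proves the first claim. Under $H$, the log likelihood ratio is distributed as
$$\sum_i\big\{\tfrac12(\lambda_i-1)(Z_i^2-1)+t_i\sqrt{\lambda_i}Z_i+\tfrac12(t_i^2+\lambda_i-1-\log\lambda_i)\big\},$$
with independent standard normal $Z_i$. Its mean and variance are bounded in terms of $B$. ∎

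**Lemma 4.** *For $k=1,2,\dots$, in a space whose dimension may depend on $k$, let $H_k=N(\mu_k,\Sigma_k)$ be $B$-close to $N(0,I)$. Let $1\le L_k\le\bar L<2$, and let $P_k$ have mass at most $1+o(1)$. Let $\delta_k\in V_k$, and let $w_k\perp V_k$ be a unit vector with $\Sigma_k^{-1}\delta_k\in V_k+\mathbb Rw_k$.*

*Suppose that the following holds along every subsequence. If $u_{k1},\dots,u_{kd}\in V_k$ are orthonormal with $d\le3$, if $L_k\to L$, and if the images of $H_k,P_k$ under*
$$x\mapsto(u_{k1}^tx,\dots,u_{kd}^tx,w_k^tx)\tag{9}$$
*converge vaguely to $H,P$, then $H\le LP$ and $P=\nu\otimes N(0,1)$ for some $\nu$.*

*Then, for every $\zeta>0$ and all large $k$, $(V_k,P_k)$ is $\zeta$-adequate for $(H_k,L_k)$, with $\delta=\delta_k$.*

*Proof.* Suppose that adequacy fails along a subsequence. Under $H_k$, let $Y_k$ be the projection of $X$ on $V_k$. Write $w_k^tX\mid Y_k\sim N(a_k(Y_k),s_k^2)$, let $b_k\in V_k$ be the gradient of $a_k$, and put $v_k=b_k^t\Sigma_kb_k$. Since $\Sigma_k^{-1}\delta_k\in V_k+\mathbb Rw_k$ and $w_k^t\delta_k=0$,
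$$\|\delta_k\|_{\Sigma_k}^2=\|\delta_k\|_{\Sigma_k,V_k}^2+\frac{(b_k^t\delta_k)^2}{s_k^2}\le\Big(1+\frac{v_k}{s_k^2}\Big)\|\delta_k\|^2_{\Sigma_k,V_k}.\tag{10}$$
Pass to a subsequence with $(L_k,s_k,v_k)\to(L,s,v)$. Then $s>0$, and we put $\ell=Ls$.

Choose $A_k\in\mathcal Q(V_k)$ within $1/k$ of maximizing $H_k(A)-\ell P_k(A)$. Choose the $u_{ki}$ so that their span contains $b_k$ and the two directions defining $A_k$. In these coordinates $A_k=\{q_k>0\}$, where we may take $q_k$ to have a unit coefficient vector. Along a further subsequence, $d$ is constant, $q_k\to q\ne0$, and the images under (9) converge vaguely to $H$ and $\nu\otimes N(0,1)$.

The law $H$ is nondegenerate normal. Its regression quantities are $s$ and $v$, because $b_k$ lies in the chosen span. Proposition 2 therefore applies, with the same $\ell$.

The normal laws converge in total variation and $\{q=0\}$ is Lebesgue null, so $H_k(A_k)\to H(q>0)$. Every compact subset of $\{q>0\}$ eventually lies in $\{q_k>0\}$, so $\liminf P_k(A_k)\ge\nu(q>0)$. By Proposition 2,
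$$\limsup_k\ \sup_{A\in\mathcal Q(V_k)}\{H_k(A)-\ell P_k(A)\}\le0 .$$
Thus $\ell_k=\min(\ell,L_k)$, which tends to $\ell$, satisfies (3) for large $k$. It also satisfies (5), by (10) and Proposition 2. This is a contradiction. ∎

*Proof of Theorem 2.* We first show that, for all large $N$, Step 2 makes fewer than $N$ additions. Suppose instead that for infinitely many $N$ there is a data set on which it makes $N$ additions.

Number the initial candidate $0$ and the selected candidates $1,\dots,N$. Denote their covariance matrices by $\Sigma_i$, their levels by $L_i$, and the successive subspaces by $V_0\subset\dots\subset V_N$. Once $2N^{-2}\le\zeta$, each addition raises the dimension by one. Indeed, if $\Sigma_i^{-1}\delta\in V_{i-1}$, then $\ell=L_i$ satisfies (3) and (5).

Project everything on $V_N$. This changes neither $\Sigma_i^{-1}\delta$ nor $\|\delta\|_{\Sigma_i}$. Let $h_i$ be the projected density of the first population of candidate $i$, so that $h_0$ is standard normal. Put
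$$g=\max_{0\le i\le N}h_i/L_i.$$
Partition the space into cells $C_i$ on which the $i$th term attains the maximum, breaking ties by index. For $A\in\mathcal Q(V_N)$, each $A\cap C_i$ belongs to $\mathcal A_N$. Summing (6) over the cells gives
$$\int_Ag\le G_{1n}(A)+2/N.\tag{11}$$
In particular, $Z=\int g$ lies in $[1/2,1+2/N]$. Since $\max(h_i,h_0)\le\bar Lg$, the overlap of $h_i$ and $h_0$ is at least $(2-\bar L)/2$ for large $N$. Lemma 3 thus applies with constants depending only on $\gamma$.

Using $t\le\sqrt N+t^2/\sqrt N$, and $g\le h_i$ on $C_i$, we obtain
$$\int g\log\frac g{h_0}\le\sum_i\int_{C_i}g\log\frac{h_i}{h_0}\le Z\sqrt N+\frac{(N+1)B'}{\sqrt N}.$$
So the Kullback–Leibler divergence of $g/Z$ from $h_0$ is $O(\sqrt N)$.

Let $\nu_i$ be the marginal of $g/Z$ on $V_i$, and let $w_i\in V_i$ be a unit vector orthogonal to $V_{i-1}$. By the chain rule, the divergences of $\nu_i$ from $\nu_{i-1}\otimes N(0,1)$, for $i=1,\dots,N$, sum to $O(\sqrt N)$. Pinsker's inequality gives an index $i=i(N)$ with
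$$d_{TV}\{\nu_i,\nu_{i-1}\otimes N(0,1)\}=O(N^{-1/4}).$$
Together with $h_i\le L_ig$, this verifies the hypothesis of Lemma 4 for $h_i,L_i,g,V_{i-1},w_i$. Hence $(V_{i-1},g)$ is $\zeta/2$-adequate for candidate $i$ when $N$ is large. By (11), $(V_{i-1},G_{1n})$ is then $\zeta$-adequate for it. This contradicts its selection.

Now fix a large $N$ for which the claim holds. If $L>\bar L$, then (7) is trivial with $C\ge1$, so let $L\le\bar L$. Membership in a set of $\mathcal A_N$ is decided by boundedly many polynomial inequalities of bounded degree in $O(p)$ real parameters. The VC dimension of $\mathcal A_N$ is therefore $O(p)$ (Goldberg & Jerrum 1995). By the VC inequality, for suitable $C$ and $n\ge Cp$,
$$\max_j\sup_{A\in\mathcal A_N}|G_{jn}(A)-G_j(A)|\le N^{-2}/2$$
with probability at least $1-e^{-n/C}$.

On this event the true parameter is a candidate. The final pair $(V,G_{1n})$ is therefore adequate for $(H_1,L)$, and $\dim V\le N$.

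For any direction $u$, (6) shows that the projections on $u$ of $H_j$ and $N(m_j,\Sigma_0)$ have overlap at least $2-\bar L(1+2N^{-2})\ge(2-\bar L)/2$. Lemma 3 gives $|u^t(m_j-\mu_j)|\le B(u^t\Sigma u)^{1/2}$, that is, $\|m_j-\mu_j\|_\Sigma\le B$. Proposition 1 now gives (7).

The conclusion holds however the candidates are selected. Measurable selections are obtained by restricting parameters and sets to countable dense families and adjusting the tolerances. ∎

*Proof of Theorem 3.* Again assume $L\le\bar L$. Let $\zeta$ be a small absolute multiple of $\gamma$.

*Rough fits.* We use Theorem 1.4 of Ivkov & Kothari (2022) in the following form. Take a normal sample of size at least a fixed polynomial in $p$, of which at most half has been replaced arbitrarily. Their polynomial-time algorithm returns a list of boundedly many normal laws. With probability at least $0.99$, some member $F_*$ has overlap at least an absolute positive constant with the true law.

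Apply this to the first half of sample $j$, in which the outliers are a minority with high probability. By Lemma 3,
$$H_j(A)\le tF_*(A)+B'/\log^2t\quad\text{for all }A\text{ and }t>1.$$
So there is $b_1=b_1(\gamma)\in(0,1)$ such that $F_*(A)\le b_1$ implies $H_j(A)\le(2-\bar L)/8$.

Say that $F$ *beats* $F'$ if their overlap is at most $b_1$ and $F$ has the larger density at more than half of the observations. If $F'$ has overlap at most $b_1$ with $F_*$, then the set where $F_*$ has the larger density has $G_j$-probability at least $(6+\bar L)/(8\bar L)>1/2$. By uniform convergence over quadrics, with high probability $F_*$ beats every such $F'$ and is itself unbeaten.

Select any unbeaten law. Its overlap with $F_*$ exceeds $b_1$, so it and $H_j$ are $B$-close to each other, with $B=B(\gamma)$. Let $m_j$ be its mean. Choose coordinates in which the law selected for the first population is $\Gamma=N(0,I)$.

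*Weights.* Let $x_1,\dots,x_m$ be the second half of the first sample. Constants $T>2$ and $D$ will be fixed below. Let $\Psi$ be the vector of orthonormal Hermite polynomials of degree at most $D$. Solve the semidefinite program
$$\text{maximize }\sum_iz_i\quad\text{subject to}\quad0\le z_i\le1,\quad\frac1m\sum_iz_i\Psi(x_i)\Psi(x_i)^t\preceq T^2I.\tag{12}$$
Let $P$ put mass $z_i/m$ at $x_i$.

Let $S$ index the uncontaminated points at which $dH_1/d\Gamma\le T$. The matrix $m^{-1}\sum_S\Psi(x_i)\Psi(x_i)^t$ has expectation at most $TI$. It has at most $(p+1)^{2D}$ entries, each with variance at most $C(T,D)/m$. For $n\ge Cp^C$ it is therefore at most $2TI$ with probability at least $0.99$.

On that event, the weights equal to $1$ on $S$ and to $(1-2/T)z_i$ elsewhere are feasible in (12). Optimality gives $\sum_S(1-z_i)\le2m/T$. Lemma 3 and the VC inequality then yield, with high probability,
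$$P(A)\ge\frac{H_1(A)}L-\frac3T-\frac{B'}{\log^2T}\quad\text{for all }A\in\mathcal A_8.\tag{13}$$
For large $C$, all the events used so far hold together with probability at least $0.9$.

*Subspace.* Put $f=\Psi^t\int\Psi\,dP$. With norms taken in $L^2(\Gamma)$, (12) gives $\|f\|^2=\int f\,dP\le T\|f\|$. The matrix $\int\nabla f\,\nabla f^t\,d\Gamma$ therefore has trace at most $DT^2$. Let $V$ be spanned by $\delta$ and the eigenvectors whose eigenvalues exceed $D^{-2}$. Then $\dim V\le1+D^3T^2$, and $\|\partial_wf\|\le1/D$ for every unit vector $w\perp V$.

Let $P'$ be the image of $P$ under a map (9) formed from orthonormal vectors of $V$ and such a $w$. It has two properties:

- By (12), $\int\psi^2dP'\le T^2\|\psi\|^2$ for all polynomials $\psi$ of degree at most $D$.
- By Gaussian integration by parts, $|\int\psi\,dP'|=|\langle f,\psi\rangle|\le1/D$ for every orthonormal Hermite polynomial $\psi$ of degree at most $D$ that involves the last coordinate.

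For each $T$ there is a $D=D(T)$ such that these two properties put any measure $P'$ of mass at most one within $1/T$, in the bounded Lipschitz metric, of the product of its first $d$-dimensional marginal with $N(0,1)$. Otherwise take counterexamples with $D\to\infty$. By the first property, a subsequence converges weakly and in all moments. By the second, the limit has the same moments as the corresponding product measure. Its even moments are at most $T^2$ times the normal ones, so Carleman's criterion shows that it equals that product. This is a contradiction.

Take $D=D(T)$. We claim that $(V,P)$ is $\zeta$-adequate for $(H_1,L)$ once $T$ exceeds a constant depending only on $\gamma$. If $\Sigma^{-1}\delta\in V$, this follows from (13) with $\ell=L$. Otherwise let $w$ be the normalized component of $\Sigma^{-1}\delta$ orthogonal to $V$, and consider counterexamples with $T\to\infty$. Inequality (13), applied to compact boxes, gives the domination required in Lemma 4. The previous paragraph gives the product structure. Lemma 4 then rules out such a sequence.

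*A finite rule.* The projection of $H_1$ on $V$ lies in a fixed compact family of normal laws of bounded dimension. Choose a finite grid of pairs $(H',\ell')$ such that each $(H,\ell)$, with $H$ in this family and $\ell\le\bar L$, has a grid point with the following properties: $d_{TV}(H,H')\le\zeta$, $\ell\le\ell'\le\min(\ell+\zeta,\bar L)$, and the two statistical distances agree within a factor $1+\zeta$.

Form $U_1,U_2$ from grid points only, with $2\zeta$ in place of $\zeta$. Check (3) only on the finitely many sets that Lemma 1 attaches to two grid points. The proof of disjointness is unchanged.

If $\ell$ witnesses adequacy, the grid point near $(H_1,\ell)$ fits. Its sets $E_j$ contain
$$\{x:\|x-m_j\|_{\Sigma,V}<\tfrac12(\cos\omega(\ell)-K\zeta)\|\delta\|_{\Sigma,V}\}$$
for an absolute constant $K$. The bound of Proposition 1 therefore holds with $11$ replaced by another absolute constant, which gives (7). For fixed $\gamma$, every step takes polynomial time. ∎

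*Proof of Theorem 4.* Put $s=\tan(\pi\varepsilon)$.

(a) By (8), the average of $f_{se_2}$ and $f_{-se_2}$ is within $\varepsilon$ of both. The proof of Theorem 1 gives the lower bound on the error, with $\omega$ replaced by $\pi\varepsilon$.

For the upper bound, let $m_1,m_2$ be the means of any compatible model. Its populations have overlap at least $1-2\varepsilon$ with the true ones, so $\|m_j-\mu_j\|_\Sigma\le B(\varepsilon)$ by Lemma 3. Use the rule of Section 3 with $V=\mathbb R^p$, $P=G_1$ and $\zeta=\varepsilon$. The pair $(H_1,1)$ fits and $U_1\cap U_2=\emptyset$. Hence
$$\mathrm{TPM}\le\Pr\{\chi_p\ge\tfrac12\Delta\cos(\pi\varepsilon)-2B\}.$$

For (b) and (c), take a small $\beta>0$ and put $\rho=(s^2-\beta^2/3)^{1/2}$. We construct one density $g$ within $\varepsilon$ of $f_-=f_{-\rho e_2}$ and of every $f_b$ with $b=\rho e_2\pm\beta e_i$, $i\ge3$.

Let $f_+=f_{\rho e_2}$ and $K=\{x:1/T\le|x_1|,|x_2|\le T\}$. By (8), we can fix $T$ so that $\frac12\int_K|f_+-f_-|\ge3\varepsilon/2$ for all small $\beta$. Put
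$$g=f_-+t\,1_K(f_+-f_-),$$
where $t\le2/3$ is chosen so that $d_{TV}(g,f_-)=\varepsilon$. This is a probability density, by the symmetry $x_2\mapsto-x_2$.

On $K$, the quantity $|\log(f_+/f_-)|=2\rho|x_1x_2|$ is bounded away from zero. Also, $f_b/f_+\to1$ uniformly on $K$ as $\beta|x_i|\to0$. Hence there is a $k_0>0$, independent of $\beta$ and $p$, such that $g$ lies between $f_-$ and $f_b$ whenever $\beta|x_i|\le k_0$. Consequently
$$|f_b-g|\le|f_b-f_-|-|g-f_-|+2|g-f_-|\,1\{\beta|x_i|>k_0\}.$$
Integrating and using (8), we get
$$d_{TV}(f_b,g)\le\frac2\pi\arctan\sqrt{s^2-\beta^2/12}-\varepsilon+4\varepsilon\Phi(-k_0/\beta).$$
This is at most $\varepsilon$ for small $\beta$, and we fix such a $\beta$. The two translates of $g$ then serve as $G_1,G_2$ for all these models at once.

(b) A half-space whose normal is orthogonal to $e_1$ has TPM equal to $1/2$. Otherwise its normal is proportional to $e_1-z$ with $z\perp e_1$. Under $M_b$ this projection has variance $1+|b-z|^2$, so
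$$\mathrm{TPM}\ge\tfrac12\Phi\big\{-\tfrac12\Delta(1+|b-z|^2)^{-1/2}\big\}.$$
Give weights $\frac12,\frac14,\frac14$ to $-\rho e_2$ and $\rho e_2\pm\beta e_3$. The weighted mean of $|b-z|^2$ is at least $\rho^2+\beta^2/2=s^2+\beta^2/6$. Summing the TPM over the three models gives
$$R^{TV}_{\rm lin}\ge\tfrac16\Phi\big\{-\tfrac12\Delta(1+s^2+\beta^2/6)^{-1/2}\big\}.$$
Since $1+s^2=1/\cos^2(\pi\varepsilon)$, this proves (b).

(c) Put $\sigma^2=1+\beta^2$ and $\bar f(x)=\sigma^{-1}\phi\{(x_1-\rho x_2)/\sigma\}\phi(x_2)\cdots\phi(x_p)$. Under $\bar f$ and given $(x_1,x_2)$, the ratios $f_{\rho e_2+\beta e_i}/\bar f$, $i\ge3$, are independent and identically distributed with mean one. By the law of large numbers, the average of these $p-2$ densities approaches $\bar f$ in total variation as $p\to\infty$.

It follows that $\sup_pR^{TV}(\Delta,p)$ is at least one quarter of the overlap of $\bar f(x-\Delta e_1/2)$ and $f_-(x+\Delta e_1/2)$. This overlap involves only the first two coordinates.

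Choose $(y,z)$ to minimize $\tau^2=y^2+z^2$ subject to $2\rho z+(1+\sigma)y=\Delta$. The point
$$(\Delta/2-\rho z-\sigma y,\,-z)=(-\Delta/2+\rho z+y,\,-z)$$
is at statistical distance $\tau$ from the centre of each of the two bivariate laws. Integrating over the unit disc around it shows that their overlap is at least $\exp\{-\tau^2/2-O(1+\tau)\}$. Finally,
$$\frac{\Delta^2}{\tau^2}=4\rho^2+(1+\sigma)^2=4(1+s^2)+\tfrac23\beta^2+O(\beta^4),$$
which exceeds $4/\cos^2(\pi\varepsilon)$ if $\beta$ was chosen small enough. This proves (c). ∎
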